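# Sample Complexity of Dynamic Treatment Effects and General Causal Effects under Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to estimate the effect of a sequence of binary treatments on a binary outcome. The causal graph is fixed but arbitrary and may have hidden variables, and all conditional densities are bounded above and away from zero. Weight each pair of causal mechanisms by the smallest of three numbers: the number of joint values of the arguments they share, and the log-sizes of their two function classes. Let $K^*$ be the least $K$ for which the effect stays identified after every pair of weight above $K$ is given a hidden confounder.

For a fixed small accuracy, $O(K^*)$ samples suffice, even if a small fixed fraction of them is corrupted. Under such corruption, $\Omega(K^*)$ samples are necessary in the worst case over classes, provided the allowed class sizes exceed a constant. The constants do not depend on the dimensions of the variables. Without corruption, the lower bound persists if each variable is continuous or has boundedly many values. In general it can fall to about $\sqrt{K^*}$, and no further. The results concern samples, not computing time.

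## 1 Introduction

Debiased machine learning estimates a causal effect by first learning auxiliary functions. For treatments given over $M$ periods, Chernozhukov, Newey, Singh and Syrgkanis [5] express the g-formula [18] through the regressions

$$\theta=\mathbb E[f_1(S_1,\tau_1)],\qquad f_t(S_t,T_t)=\mathbb E[f_{t+1}(S_{t+1},\tau_{t+1})\mid S_t,T_t],$$

with $f_{M+1}=Y$, and pair each $f_t$ with a recursively defined Riesz representer $a_t$. They obtain valid inference when both sequences are learned quickly enough. Related estimators cover many graphs with hidden variables [2, 13, 14].

Such conditions are sufficient, but they require learning functions of the whole state. We ask how much data the effect itself requires.

For one treatment and one block of covariates, much is known. Unrestricted continuous covariates rule out uniformly consistent estimation [19], and covariates with $k$ values require about $k$ samples [25]. Sharp results are also available when the auxiliary functions are modelled [9, 12]. With several periods, one correct model per period suffices for consistency [16]. For general graphs, the bounds of [3, 4] concern whole interventional distributions and grow exponentially with the in-degree. To our knowledge, the sample complexity of an effect has not been characterized graph by graph.

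Our starting point is the observation in [5] that a Riesz representer can be projected onto the arguments of the function it multiplies. It suggests that two mechanisms should interact only through the arguments they share. If those arguments are too rich for the sample, the two mechanisms can coordinate through them undetected, as though they had a hidden common cause.

We prove that this is the only obstruction beyond ordinary non-identification. Under bounded densities and a small fixed level of corruption, the worst-case sample complexity is found by adding these confounders to the graph and running the identification algorithm [11, 20, 22] (Theorem 1).

For example, suppose the state has $m$ components with $k$ values each. The components evolve separately, while the treatments and the outcome depend on all of them. Each propensity score is then an unrestricted table with $k^m$ entries. Nevertheless, for fixed $m$ and $M$, order $k$ samples suffice.

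The upper bound uses minimum distance estimation [24] and a minimax choice of balancing weights, in the spirit of [10]. Its main step combines the Cauchy–Schwarz argument for box norms [1, 8] with the dual Sudakov inequality [17]. That step is related to weak regularity [7]. The lower bound uses parity models as in [20], soft covering [23], and the idea from [19] that a rough function of a covariate can imitate a confounder.

We do not optimize the dependence on the accuracy or on the number of vertices. We also make no claim of asymptotic normality or computational efficiency.

## 2 Dynamic Treatment Regimes on a General Graph

Let $G$ be a directed acyclic graph on $N$ vertices $V$, possibly with additional bidirected edges. Vertex $v$ carries a variable $X_v\in\{-1,1\}^{d_v}$, where $d_v\in\{1,2,\dots,\infty\}$. The case $d_v=\infty$ represents a continuous covariate of any dimension. The treatments $T\subset V$ and the outcome $Y\notin T$ have one bit each.

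Let $\nu_v$ be the uniform law of $X_v$, let $\nu=\prod_v\nu_v$, and write $\langle g,h\rangle=\int gh\,d\nu$. The set $\mathrm{fa}(v)$ consists of $v$ and its parents in $V$.

**ASSUMPTION 1 (Causal Model).** There are finitely many independent hidden variables $U$. Each has at least two children, which are pairwise joined by bidirected edges. Given $U=u$, the vector $X$ has $\nu$-density $\prod_v p_v(x,u)$. The *mechanism* $p_v$ is a probability density in $x_v$. It depends only on $x_{\mathrm{fa}(v)}$ and on the hidden parents of $v$.

**ASSUMPTION 2 (Bounded Densities).** For a known $\lambda\in(0,1/2]$, we have $\lambda\le p_v\le1/\lambda$ for all $v$.

**ASSUMPTION 3 (Function Classes).** For every $u$, the function $p_v(\cdot,u)$ lies in a known class $\mathcal P_v$ of such densities, with $\log_2|\mathcal P_v|\le\kappa_v\in[1,\infty]$. When $\kappa_v=\infty$, the class is unrestricted.

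**ASSUMPTION 4 (Sampling).** We draw $n$ independent records of $X$. An adversary may inspect them and replace at most $\eta n$ of them, where $\eta\in[0,1]$.

Assumption 4 is the strong contamination model [6]. Ordinary sampling is the case $\eta=0$. A *model* is any choice of hidden variables and mechanisms that satisfies Assumptions 1–3.

For $F\subseteq V$, define the *kernel*

$$Q_F(x)=\mathbb E_U\prod_{v\in F}p_v(x,U).$$

With $\Lambda=\lambda^{-N}$ we have $1/\Lambda\le Q_F\le\Lambda$. The observed density is $p=Q_V$. The target is the mean outcome under the treatment sequence $\tau$:

$$\theta=\int x_Y\,Q_{V\setminus T}(x_{V\setminus T},\tau)\,d\nu_{V\setminus T}.$$

## 3 Identification at a Given Sample Size

Two identities from [22] follow directly from the definition:

$$Q_{F\setminus v}=\int Q_F\,d\nu_v\quad\text{if } v\in F \text{ has no child in } F,\tag{1}$$

$$Q_{A\cup B}=Q_AQ_B\quad\text{if } A,B \text{ are disjoint and no bidirected edge joins them.}\tag{2}$$

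Let $Y^*$ consist of $Y$ and its ancestors in the graph with $T$ deleted. By (1),

$$\theta=2^{|T|}\langle g_0,Q_{Y^*}\rangle,\qquad g_0(x)=x_Y1\{x_T=\tau\}.\tag{3}$$

The *districts* of a vertex set are its connected components under the bidirected edges within it. A *hedge* is a pair $(D,F)$ such that:

- $D$ is a district of $Y^*$;
- $F\supsetneq D$ is connected by bidirected edges;
- every vertex of $F\setminus D$ has a child in $F$.

The set $F$ always contains a treatment, since otherwise $F\subseteq Y^*$ and hence $F=D$. Adding bidirected edges preserves the existence of a hedge, since we may enlarge $D$ to its new district and add that district to $F$. The effect is nonparametrically identified exactly when there is no hedge, and this can be checked in polynomial time [11, 20].

For $v\ne w$, let $I_{vw}=\mathrm{fa}(v)\cap\mathrm{fa}(w)$ be their shared arguments. Let $k_{vw}\in[1,\infty]$ be the number of values of $X_{I_{vw}}$. Define

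$$K_{vw}=\min\{k_{vw},\kappa_v,\kappa_w\}.$$

Let $G_K$ be $G$ with an edge $v\leftrightarrow w$ added whenever $K_{vw}>K$, and set

$$K^*=\min\{K\ge1: G_K\text{ has no hedge}\},$$

with $K^*=\infty$ if no finite $K$ qualifies. Computing $K^*$ takes at most $N^2$ runs of the identification algorithm.

Define $K^\flat$ in the same way from the weights $\min\{\sqrt{k_{vw}},\kappa_v,\kappa_w\}$. Then $\sqrt{K^*}\le K^\flat\le K^*$.

**Theorem 1** (Main Theorem). *Suppose Assumptions 1–4 hold. There are constants $c,C>0$, depending only on $N$ and $\lambda$, with the following properties.*

*(i) Let $\epsilon,\zeta\in(0,1/2]$ and $\eta\le\epsilon^C$. For every choice of classes, if*

$$n\ge\epsilon^{-C}\big(K^*+\log(1/\zeta)\big),$$

*then Algorithm 1 below satisfies $|\hat\theta-\theta|\le\epsilon$ with probability at least $1-\zeta$.*

*(ii) Suppose $\kappa_v\ge1+N2^N$ for all $v$. If*

$$1\le n\le c\max\{\eta K^*,K^\flat\},$$

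*then there are classes of the permitted sizes for which every estimator, under some model and adversary, has $|\hat\theta-\theta|>c$ with probability above $1/3$.*

Thus, for fixed small $\epsilon$ and fixed $0<\eta\le\epsilon^C$, the worst-case sample complexity is of order $K^*$. The same holds for $\eta=0$ if each variable is continuous or has boundedly many values, because then $K^\flat\asymp K^*$. When all classes are unrestricted, there is no worst case over classes to take.

Sections 4 and 5 prove part (i), and Section 6 proves part (ii).

## 4 Balancing via Shared Arguments

Fix $K=K^*<\infty$. From now on, $C$ depends only on $N$ and $\lambda$ and may change between occurrences, and $\epsilon\in(0,1/2]$.

Call $v$ *simple* if $\kappa_v\le K$, and write $F^\circ$ for the non-simple vertices of $F$. Call disjoint sets $A,B$ *separated* if no bidirected edge of $G_K$ joins them. Then (2) holds, and

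$$k_{vw}\le K\qquad\text{for all } v\in A^\circ,\ w\in B^\circ.\tag{4}$$

This controls only pairs of mechanisms. The kernels $Q_A$ and $Q_B$ may share arguments with far more than $K$ values.

A *test* is a measurable function of $x$ with values in $[-1,1]$. For a class $\mathcal G$ of tests, put $\|h\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle g,h\rangle|$. Products of classes are taken elementwise.

Given a finite $\mathcal G$, call a finite set *$\epsilon$-moderate* if its log-size is at most $\epsilon^{-C}(K+\log|\mathcal G|)$. This property survives a bounded number of unions, products and iterations, even when $\epsilon$ is replaced by a fixed power of itself. The moderate sets below depend on the known classes but not on the unknown model.

Let $\mathcal C_B$ be the class of all products $\prod_{w\in B^\circ}\psi_w(x_{\mathrm{fa}(w)})$ of tests. Let $\mathcal S_j$ be the class of products containing $j$ factors from $\{1\}\cup\lambda\mathcal P_v$ for each simple $v$. Then $\log|\mathcal S_j|\le CjK$.

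**Lemma 2** (Nets). *Let $A,B$ be separated and let $\mathcal G$ be finite. The set of all kernels $Q_A$ has an $\epsilon$-moderate subset that is an $\epsilon$-net for $\|\cdot\|_{\mathcal G\mathcal C_B}$.*

*Proof.* **Step 1: removing the unrestricted factors.** Write $B^\circ=\{w_1,\dots,w_m\}$. For each vertex $a$, let $O_a=\{i:a\notin\mathrm{fa}(w_i)\}$. Draw independent copies $\xi_a(\sigma)\sim\nu_a$ for $\sigma\in\{0,1\}^{O_a}$. For $\omega\in\{0,1\}^m$, define the point $x^\omega$ by $x^\omega_a=\xi_a(\omega|_{O_a})$.

For bounded $h$ and $\psi=\prod_i\psi_i\in\mathcal C_B$, we claim that

$$|\langle h,\psi\rangle|^{2^m}\le\Big|\mathbb E\prod_\omega h(x^\omega)\Big|.\tag{5}$$

Let $E_i$ be the mean of $\prod_\omega(h\prod_{l>i}\psi_l)(x^\omega)$, where the product runs over those $\omega$ that vanish after position $i$. Thus $E_0=\langle h,\psi\rangle$.

In $E_{i-1}$, condition on all copies of the variables in $\mathrm{fa}(w_i)$. The factors $\psi_i$ become constants bounded by one. By Cauchy–Schwarz, $E_{i-1}^2$ is at most the mean square of the conditional mean of the other factors. That mean square is computed by drawing all remaining variables twice, so it equals $E_i$. This proves (5).

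**Step 2: counting what remains.** Apply (5) to $h=g\Delta$, where $g\in\mathcal G$ and $\Delta=Q_A-Q_A'$. Write $x=x^0$, and fix the collection $z$ of all other copies.

If $\omega_i=1$, then $x^\omega$ depends on $x$ only through $x_{\mathrm{fa}(w_i)}$. So for $v\in A^\circ$, the function $x\mapsto\lambda p_v(x^\omega,u)$ depends only on $x_{I_{vw_i}}$. It is therefore a convex combination of sign-valued functions of those arguments.

Let $\mathcal D_z$ consist of the following functions of $x$:

$$\prod_\omega g(x^\omega)\ \prod_{\omega\ne0}s_\omega(x^\omega)\prod_{v\in A^\circ,\,w\in B^\circ}\phi_{vw}(x_{I_{vw}}),$$

where $g\in\mathcal G$, $s_\omega\in\mathcal S_1$, and each $\phi_{vw}$ is sign-valued. By (4), $\log|\mathcal D_z|\le\log|\mathcal G|+CK$.

Expand each $\Delta(x^\omega)$ with $\omega\ne0$ into its two kernels, and each kernel as an average over $u$. This exhibits $\prod_\omega g(x^\omega)\prod_{\omega\ne0}\Delta(x^\omega)$ as a signed combination of members of $\mathcal D_z$, of total weight at most $(2\Lambda)^{2^m-1}$. Hence

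$$\|\Delta\|_{\mathcal G\mathcal C_B}^{2^m}\le(2\Lambda)^{2^m-1}\|\Delta\|_*,\qquad \|h\|_*:=\mathbb E_z\|h\|_{\mathcal D_z}.\tag{6}$$

The seminorm $\|\cdot\|_*$ does not depend on the two kernels.

**Step 3: packing.** We use the dual Sudakov inequality [17; 15, Section 3.3]. Let $W$ be a standard Gaussian vector in a finite-dimensional Euclidean space, and let $\|\cdot\|_*$ be a seminorm on that space. Then any subset of the ball of radius $\Lambda$ whose points are more than $\delta$ apart in $\|\cdot\|_*$ has log-size at most a universal constant times $(\Lambda\,\mathbb E\|W\|_*/\delta)^2$.

Apply this in the span, within $L^2(\nu)$, of any finite family of kernels that are pairwise more than $\delta$ apart. For a test $\phi$, the variable $\langle W,\phi\rangle$ is Gaussian with variance at most one. Therefore

$$\mathbb E\|W\|_*\le\sup_z\sqrt{2\log(2|\mathcal D_z|)}.$$

So every such family has log-size at most $C\delta^{-2}(K+\log|\mathcal G|)$. Take a maximal family with $\delta=\epsilon^{2^m}(2\Lambda)^{1-2^m}$ and apply (6). $\square$

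Let $\mathcal A_j$ be the closed convex hull of $\pm\mathcal S_j\mathcal C_B$ in $L^2(\nu)$. Its members are bounded by one, and

$$1\in\mathcal A_j,\qquad\mathcal A_i\mathcal A_j\subseteq\mathcal A_{i+j},\qquad Q_B\in\Lambda\mathcal A_1.$$

Moreover, $|\langle ga,h\rangle|\le\|h\|_{\mathcal G\mathcal S_j\mathcal C_B}$ for all $g\in\mathcal G$ and $a\in\mathcal A_j$.

**Lemma 3** (Multiplication). *Let $A,B$ be separated and let $\mathcal G$ be finite. There is an $\epsilon$-moderate class of tests $\mathcal G'$ such that all kernels satisfy*

$$\|Q_A(Q_B-Q_B')\|_{\mathcal G}\le\Lambda\|Q_B-Q_B'\|_{\mathcal G'}+\epsilon.$$

*Proof.* Apply Lemma 2 to $\mathcal G\mathcal S_1$ with radius $\epsilon/(2\Lambda)$. Since $Q_B-Q_B'\in2\Lambda\mathcal A_1$, replacing $Q_A$ by its nearest net point $\tilde Q_A$ changes the left side by at most $\epsilon$. Take $\mathcal G'$ to be the class of all $g\tilde Q_A/\Lambda$. $\square$

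Division is harder. The exact weight that removes a factor $Q_B$ is $1/Q_B$, which plays the role of a Riesz representer and may be unlearnable. We instead choose weights that work for every possible $Q_B$ at once.

**Lemma 4** (Division). *Let $A,B$ be separated and let $\mathcal G$ be finite. There is an $\epsilon$-moderate class of tests $\mathcal G'$ such that all kernels satisfy*

$$\|Q_A-Q_A'\|_{\mathcal G}>\epsilon\quad\Longrightarrow\quad\|(Q_A-Q_A')Q_B\|_{\mathcal G'}>\epsilon^C.$$

*Proof.* Let $\mathcal K$ be the closed convex hull of all kernels $Q_B$. Set $j=\lceil\Lambda^2\log(8\Lambda/\epsilon)\rceil$ and $L=2^j\le\epsilon^{-C}$. For $Q\in\mathcal K$, define

$$a_Q=\Lambda^{-1}\sum_{i=0}^{j-1}(1-Q/\Lambda)^i.$$

Then $a_Q\in L\mathcal A_j$ and

$$|a_QQ-1|\le(1-\Lambda^{-2})^j\le\epsilon/(8\Lambda).\tag{7}$$

Apply Lemma 2 to $\mathcal G\mathcal S_{j+1}$ with radius $\delta=\epsilon/(16L\Lambda)$. Consider any $g\in\mathcal G$ and any difference $\Delta_0$ of two net points with $\langle g,\Delta_0\rangle\ge7\epsilon/8$. Since $|\Delta_0|\le\Lambda$, inequality (7) gives

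$$\min_{Q\in\mathcal K}\ \max_{a\in L\mathcal A_j}\ \langle ga,\Delta_0Q\rangle\ge3\epsilon/4.$$

Both sets are convex and weakly compact, and the objective is bilinear and separately weakly continuous. By the minimax theorem [21], a single $a=a(g,\Delta_0)\in L\mathcal A_j$ achieves at least $3\epsilon/4$ for all $Q\in\mathcal K$. Let $\mathcal G'$ consist of the resulting tests $ga/L$. This class is $\epsilon$-moderate.

Now let $\Delta=Q_A-Q_A'$ satisfy $\|\Delta\|_{\mathcal G}>\epsilon$. After exchanging the two kernels if necessary, $\langle g,\Delta\rangle>\epsilon$ for some $g\in\mathcal G$. Choose $\Delta_0$ within $2\delta$ of $\Delta$. Then $\langle g,\Delta_0\rangle\ge7\epsilon/8$, so $a=a(g,\Delta_0)$ is defined. Since $aQ_B\in L\Lambda\mathcal A_{j+1}$,

$$\langle ga,\Delta Q_B\rangle\ge3\epsilon/4-2\delta L\Lambda=5\epsilon/8.$$

Dividing by $L$ completes the proof. $\square$

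## 5 Recursive Minimum Distance Estimation

Call $F\subseteq V$ *recoverable* if, for every finite $\mathcal G$ and every $\epsilon$, there is an $\epsilon$-moderate class of tests $\mathcal G'$ such that any two models satisfy

$$\|p-p'\|_{\mathcal G'}\le\epsilon^C\quad\Longrightarrow\quad\|Q_F-Q_F'\|_{\mathcal G}\le\epsilon.$$

**Lemma 5.** *The set $Y^*$ is recoverable.*

*Proof.* The sets $V$ and $\emptyset$ are recoverable. We establish three closure rules.

(a) *If $F$ is recoverable and $v\in F$ has no child in $F$, then $F\setminus v$ is recoverable.* By (1), $\langle g,Q_{F\setminus v}\rangle=\langle\int g\,d\nu_v,Q_F\rangle$.

(b) *If $A,B$ are separated and two of $A$, $B$, $A\cup B$ are recoverable, then so is the third.* By symmetry, assume that $B$ is one of the two. By (2),

$$Q_{A\cup B}-Q_{A\cup B}'=(Q_A-Q_A')Q_B+Q_A'(Q_B-Q_B').\tag{8}$$

By Lemma 3 and the recoverability of $B$, the last term can be made smaller than any fixed power of $\epsilon$ on any moderate class. If $A$ is recoverable, the same holds for the middle term, so $A\cup B$ is recoverable. If instead $A\cup B$ is recoverable, then (8) bounds the middle term on the class supplied by Lemma 4. That lemma shows that $A$ is recoverable.

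(c) *If $A,B$ are separated and $F=A\cup B$ is recoverable, then $A$ and $B$ are recoverable.* Let $F_i$ be the first $i$ vertices of $F$ in a topological order. Each $F_i$ is recoverable by (a). When $i$ increases by one, only one of $A\cap F_i$ and $B\cap F_i$ changes. Rule (b) and induction on $i$ give the claim.

Let $D$ be a district of $Y^*$ in $G_K$. Among the sets obtained from $V$ by these rules, take a minimal $F\supseteq D$. By (c), $F$ is connected by bidirected edges of $G_K$. By (a), every vertex of $F\setminus D$ has a child in $F$. Since $G_K$ has no hedge, $F=D$.

The districts of $Y^*$ are mutually separated, so (b) shows that their union is recoverable. The number of steps is bounded in terms of $N$, so all constants depend only on $N$ and $\lambda$. $\square$

**Algorithm 1** (Minimum distance with recursive tests).

1. Apply Lemma 5 to $\mathcal G=\{g_0\}$ with accuracy $2^{-N}\epsilon$. Call the resulting class $\mathcal G^*$.
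2. Choose a model whose density $\hat p$ minimizes $\max_{g\in\mathcal G^*}|\langle g,\hat p\rangle-\mathbb E_n g|$ to within $1/n$. Here $\mathbb E_n$ is the average over the received records.
3. Return the effect $\hat\theta$ of that model.

*Proof of Theorem 1(i).* By Lemma 5 and (3), there is a constant $C_1$ such that $\log|\mathcal G^*|\le\epsilon^{-C_1}K$ and

$$\|p-\hat p\|_{\mathcal G^*}\le\epsilon^{C_1}\quad\Longrightarrow\quad|\hat\theta-\theta|\le\epsilon.$$

Corruption changes each sample average by at most $2\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ the true model has criterion at most

$$b=\sqrt{2\log(2|\mathcal G^*|/\zeta)/n}+2\eta.$$

On this event, $\|p-\hat p\|_{\mathcal G^*}\le2b+1/n$. This is at most $\epsilon^{C_1}$ when the constant in the theorem is large enough. $\square$

**Remark 1** (Infinite classes). Moving each mechanism by $\delta$ in $L^1(\nu)$ moves $p$ in $L^1(\nu)$, and also $\theta$, by at most $C\delta$. Part (i) therefore applies to infinite classes, with $\kappa_v$ equal to the $L^1$ metric entropy at scale $\epsilon^C$.

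## 6 Shared Arguments as Hidden Confounders

We now prove Theorem 1(ii). Its hypothesis provides a finite $K\ge n/c$ for which one of two cases holds.

- *Case 1:* $K\le K^*$ and $n\le c\eta K$. Let $H$ be $G$ with $v\leftrightarrow w$ added whenever $K_{vw}\ge K$.
- *Case 2:* $K\le K^\flat$. Let $H$ be $G$ with $v\leftrightarrow w$ added whenever $\min\{\sqrt{k_{vw}},\kappa_v,\kappa_w\}\ge K$.

We may assume $c<1$, so $K>1$. In both cases $H$ then has a hedge $(D,F)$.

### 6.1 Two Models with the Same Observed Law

Write $X_v=(b_v,z_v)$, where $b_v$ is the first bit. We first build two models on $H$ for the bits $b$.

Choose for each $a\in Y^*\setminus Y$ a child $\mathrm{ch}(a)\in Y^*$. For $v\in Y^*$, set

$$\chi_v=b_v\prod_{a:\,\mathrm{ch}(a)=v}b_a.$$

Under $\nu$ these are independent uniform signs, and their product is $b_Y$. Let $p_v^0=1+\chi_v/4$ for $v\in Y^*\setminus D$, and let $p_v^0=1$ otherwise. Put $\Gamma=\prod_{v\in D}\chi_v$.

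Call $b_v$ times any product of its parents' bits a *$v$-monomial*. Let $E$ be connected by bidirected edges of $H$, and let

$$\Phi=\sum_{j=1}^J\alpha_j\prod_{v\in E}\mu_{v,j},$$

where $J=2^N$, $\alpha_j\in[0,1]$, and each $\mu_{v,j}$ is a $v$-monomial. Fix a bidirected spanning tree of $E$, and give each tree edge $e$ an independent uniform vector $u_e\in\{-1,1\}^J$. With $\rho=2^{-N(N+2)}$, define

$$p_v=p_v^0+\sum_j(\rho\alpha_j)^{1/|E|}\mu_{v,j}\prod_{e\ni v}u_{e,j}\quad(v\in E),\qquad p_v=p_v^0\quad(v\notin E).\tag{9}$$

These are densities in $b_v$ with values in $[1/2,3/2]$. When their product is expanded, a term has mean zero unless the two ends of every tree edge choose the same summand. Hence

$$Q_E=\prod_{v\in E}p_v^0+\rho\Phi,\qquad Q_{E'}=\prod_{v\in E'}p_v^0\quad\text{for }E'\subsetneq E.\tag{10}$$

Model 1 uses $E=D$ and $\Phi=\Gamma$. Model 0 uses $E=F$ and $\Phi=\Gamma\prod_{v\in F\setminus D}p_v^0$.

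To see that the latter has the required form, expand the product. Whenever a vertex $v\in F\setminus D$ contributes the factor $1$, write $1=b_v\cdot b_v$. Assign one copy to $v$ and the other to a child of $v$ in $F$.

By (10), both models have observed density $(1+\rho\Gamma)\prod_vp_v^0$. Call this law $P^0$.

The effects differ. In Model 0, $F\cap Y^*$ is a proper subset of $F$, so $Q_{Y^*}=\prod_vp_v^0$. In Model 1, $Q_{Y^*}=(1+\rho\Gamma)\prod_vp_v^0$. Integrating against $b_Y=\prod_{v\in Y^*}\chi_v$ gives

$$\theta_0=0,\qquad\theta_1=\rho\,4^{-|Y^*\setminus D|}\ge\gamma:=\rho\,4^{-N}.$$

### 6.2 Replacing Confounders by Tables

Let all $z_v$ be uniform and independent. In each model, consider a tree edge $e=\{v,w\}$ that is not a bidirected edge of $G$. In (9), replace $u_e$ by $h_e(z_{I_{vw}})$, where $h_e$ is a table with values in $\{-1,1\}^J$. Both mechanisms have these arguments, and both still integrate to one. We thus obtain models on $G$.

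Each table has at least $2^{-N}K$ cells in Case 1, and at least $2^{-N}K^2$ cells in Case 2. If there are infinitely many shared bits, use finitely many that meet this bound.

**The classes.** For each such edge of each model, draw a list of $\ell=2^{Jn+2N+10}$ independent uniform tables. The table $h_e$ is chosen uniformly from its list, independently across edges. For finite $\kappa_v$, let $\mathcal P_v$ consist of all mechanisms for $v$ that can arise in either model.

If $v$ meets a replaced edge, then $\kappa_v\ge K$ and $|\mathcal P_v|\le2\ell^N\le2^K$ for small $c$. Otherwise $|\mathcal P_v|\le2^{1+NJ}\le2^{\kappa_v}$. So the classes have the permitted sizes.

**The effects.** Given the tables, the effect $\theta(h)$ is an average over $z$ of a function of the table entries, and that function is bounded by one. Over the random lists and choices, its mean in Model $i$ is $\theta_i$. Its variance is at most the probability that two independent draws of $z$ share a cell of some table, which is at most $N2^N/K$. By Chebyshev's inequality, for small $c$,

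$$\Pr\big(|\theta(h)-\theta_i|\ge\gamma/4\big)\le1/64.\tag{11}$$

**The adversary.** Call a record *repeated* if it shares a cell of some table with an earlier record. The adversary redraws the bits $b$ of every repeated record from $P^0$. If there are more than $\eta n$ such records, it does nothing.

In Case 1, the expected fraction of repeated records is at most $nN2^N/K\le c\eta N2^N$. In Case 2, the probability of any repeated record is at most $c^2N2^N$. So for small $c$, the budget is exceeded with probability at most $1/64$ in each model.

**The data.** Consider the sample with all repeated records redrawn, and condition on all the $z$ values. The non-repeated records use distinct cells of each table. If their table entries were independent and uniform, the bits of all $n$ records would be independent draws from $P^0$ in either model.

For one edge, the actual law of these entries is the empirical distribution of $\ell$ uniform draws from a set of size at most $2^{Jn}$. By Cauchy–Schwarz, its expected total variation distance from uniform is at most

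$$\tfrac12\sqrt{2^{Jn}/\ell}=2^{-N-6}.$$

There are at most $2N$ lists, so these distances have expected sum at most $1/64$.

**Conclusion.** Fix lists for which this sum, averaged over $z$, plus the two probabilities in (11), is at most $3/64$. Suppose an estimator had error at most $\gamma/4$ with probability at least $2/3$, under every model and adversary. Test between the two mixtures by comparing the estimate with $\gamma/2$.

The two error probabilities of any test sum to at least one minus the total variation distance. Including the two events on which the budget is exceeded, we obtain $1\le2/3+5/64$. This contradiction proves Theorem 1(ii). $\square$

### 6.3 Uncorrupted Data

For $\eta=0$ and large finite alphabets, Theorem 1 leaves the range from $\sqrt{K^*}$ to $K^*$. Both endpoint exponents occur. The upper one follows by moment matching, as in [25].

**Proposition 6.** *Suppose all classes are unrestricted, $\eta=0$, and a treatment $t$ has a child $w\in Y^*$ with $k_{tw}<\infty$. For each $\beta\in(0,1)$ there is $c_\beta>0$, depending only on $\beta$ and $N$, with the following property. If $1\le n\le c_\beta k_{tw}^\beta$, then every estimator has error above $c_\beta$ with probability above $1/3$ under some model.*

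*Proof.* Choose an integer $r$ with $r/(r+1)\ge\beta$. Since $1/u$ is not a polynomial, there are two laws on $[1/3,2/3]$ with the same first $r$ moments and different means of $1/u$. Give each cell of $z_{I_{tw}}$ an independent value $u$ from one of these laws.

Within a cell, let $\Pr(X_t=\tau_t)=u$, and let $b_w$ have conditional mean $1\{X_t=\tau_t\}/(6u)$. Along a directed path from $w$ to $Y$ in $Y^*$, let each first bit have conditional mean equal to half the previous one. All other bits are uniform.

The law of a record given its cell is affine in $u$. So the two mixtures agree unless some cell receives more than $r$ records. That event has probability at most $n^{r+1}(2^N/k_{tw})^r$, which is small for small $c_\beta$.

The effect is a fixed nonzero multiple of the average of $1/u$ over cells. By Chebyshev's inequality, it concentrates at two distinct values under the two laws. The testing argument of Section 6.2 now applies. $\square$

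For the lower endpoint, take independent roots $A$, $B_1$ and $B_2$, with $k$, $\sqrt k$ and $\sqrt k$ values. Put $B=(B_1,B_2)$, and add binary vertices

$$T\leftarrow A,\qquad W\leftarrow(A,B),\qquad Z\leftarrow(T,B),\qquad Y\leftarrow(W,Z).$$

Let all classes be unrestricted. No pair has weight above $k$, and for $K<k$ the path $T\leftrightarrow W\leftrightarrow Z$ gives a hedge. Thus $K^*=k$. The effect is

$$\theta=\sum_{w,z}\mathbb E[Y\mid w,z]\sum_bP(b)P(w\mid b)P(z\mid\tau,b).$$

Since $T$ and $B$ are independent, the inner sum is the mean, for records $i\ne j$, of

$$\frac{1\{B^{(i)}=B^{(j)},\ W^{(i)}=w,\ T^{(j)}=\tau,\ Z^{(j)}=z\}}{P(B^{(i)})\,P(T=\tau)}.$$

The corresponding U-statistic has variance $O(1/n+k/n^2)$. The probabilities $P(b)=P(b_1)P(b_2)$ can all be estimated to any fixed relative accuracy from $O(\sqrt k\log k)$ records. The remaining quantities involve only binary variables. Hence $O(\sqrt{K^*}\log K^*)$ uncorrupted records suffice here, and the corruption in Theorem 1(ii) cannot be dropped in general.

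## 7 Applications

### 7.1 Application: Markovian Dynamic Treatments

The diagram of [5] has edges $S_t\to T_t$ and $(S_t,T_t)\to S_{t+1}$, with $S_{M+1}=Y$. If $S_t$ has $k_t$ values, then

$$K^*=\max_{t\le M}\ \min\{2k_t,\ \kappa_{T_t},\ \kappa_{S_{t+1}}\}.$$

Indeed, below this value some edge $T_t\leftrightarrow S_{t+1}$ is present, and it gives a hedge. Conversely, a hedge must connect some $T_t$ to its only child $S_{t+1}$ by a bidirected path. If either class has $\kappa\le K$, that vertex has no bidirected edge. If $2k_t\le K$, no bidirected edge joins the vertices up to $T_t$ to the later ones.

### 7.2 Application: Factored States

Let $S_t=(S_t^1,\dots,S_t^m)$, where each component has $k$ values and the initial components are independent. Take

$$T_t\leftarrow S_t,\qquad S_{t+1}^i\leftarrow(S_t^i,T_t),\qquad Y\leftarrow S_{M+1},$$

with all classes unrestricted. Any two mechanisms share at most one component and one treatment. The pair $T_t,S_{t+1}^i$ shares exactly that, and confounding it gives a hedge. Therefore $K^*=2k$.

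Treating the state as one block would give $2k^m$ in Section 7.1. With order $k$ samples, the effect can be estimated although there are fewer samples than entries in a single transition table. By Proposition 6, the exponent one cannot be improved at all accuracies, even without corruption.

### 7.3 Application: Front-Door Criterion

Consider $T\to W\to Y$ with an observed continuous confounder $X$ of $T$ and $Y$. Let $W$ have $k$ values, and let all $\kappa_v\ge2$. For $K\ge2$, a hedge exists exactly when both $T\leftrightarrow Y$ and $W\leftrightarrow Y$ are added. So

$$K^*=\min\{k,\kappa_T,\kappa_W,\kappa_Y\}.$$

If $X$ is hidden, the edge $T\leftrightarrow Y$ is always present, and $K^*=\min\{k,\kappa_W,\kappa_Y\}$.

## 8 Extension: Root-$n$ Rates

Theorem 1 gives linear dependence on $K^*$, with an unspecified power of the accuracy. We can instead obtain the parametric rate, at the price of a worse dependence on $K^*$.

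**Theorem 7.** *Suppose Assumptions 1–4 hold, $K^*<\infty$, and no vertex with $\kappa_v\le K^*$ has a hidden parent. Let $X_0$ collect the variables that have at most $K^*$ values each, and let $k_0\le(K^*)^N$ be the number of values of $X_0$. Then some estimator satisfies*

$$\mathbb E|\hat\theta-\theta|\le C\Big(\sqrt{(K^*+k_0)/n}+\eta\Big).$$

*Proof.* Take $K=K^*$ as in Section 4. Call a class of tests *light* if it is separable in the uniform norm and its Rademacher complexity on any $n$ points is at most $C\sqrt{(K+k_0)/n}$.

Finite classes of log-size at most $CK$ are light, and so is the class of all tests of $x_0$. Unions of two light classes are light. So are products, by polarization and the contraction inequality [15, Theorem 4.12].

For $R\subseteq V$, let $\mathcal G^R$ consist of the functions

$$x\mapsto\int\phi(x_0,z)\,g(x_{V\setminus R},z)\,d\nu_R(z),\qquad|\phi|\le1,\ g\in\mathcal G.$$

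If $\mathcal G$ is light, then so is $\mathcal G^R$. For the complexity bound, move the supremum inside the integral, where each fixed $z$ gives a product of two light classes. Separability follows from that of $L^1(\nu_R)$.

Call a quantity *controlled* if, for any two models, it is at most $C\|p-p'\|_{\mathcal G'}$ for a fixed light class $\mathcal G'$. Call $F$ *stable* if $\|Q_F-Q_F'\|_{\mathcal G}$ is controlled for every light $\mathcal G$.

Let $v$ be simple. Set $\sigma=\operatorname{sign}(p_v-p_v')$ and $g=\frac12(\sigma-\int\sigma p_v'\,d\nu_v)$. Since $v$ has no hidden parent,

$$\langle g,p-p'\rangle\ge\|p_v-p_v'\|_{L^1(\nu)}/(2\Lambda).$$

There are at most $4^K$ such tests, so $\|p_v-p_v'\|_{L^1(\nu)}$ is controlled. Let $s$ be the product of the simple mechanisms. Then $Q_{V^\circ}=p/s$, and

$$|\langle g,p/s-p'/s'\rangle|\le|\langle g/s,p-p'\rangle|+C\|s-s'\|_{L^1(\nu)}.$$

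There are at most $2^{NK}$ possible functions $s$, so $V^\circ$ is stable.

We next check the rules of Lemma 5 for stable subsets of $V^\circ$. Rule (a) holds because $\int g\,d\nu_v\in\mathcal G^{\{v\}}$.

For rule (b), let $A,B\subseteq V^\circ$ be separated, and let $R$ be the arguments of the mechanisms in $B$ that lie outside $X_0$. By (4), $\Delta=Q_A-Q_A'$ does not depend on $x_R$. Therefore

$$\langle g,\Delta Q_B\rangle=\Big\langle\int gQ_B\,d\nu_R,\ \Delta\Big\rangle,\qquad\langle g,\Delta\rangle=\Big\langle\frac{\int g\,d\nu_R}{\int Q_B\,d\nu_R},\ \Delta Q_B\Big\rangle.$$

Both new tests lie in $\Lambda\mathcal G^R$. These identities replace Lemmas 3 and 4, so (8) gives rule (b). Rule (c) follows as before.

Simple vertices have no bidirected edges in $G_K$. The argument of Lemma 5, started from $V^\circ$, therefore shows that $(Y^*)^\circ$ is stable. Multiplying back the simple mechanisms in $Y^*$, just as we divided by $s$ above, shows that $Y^*$ is stable.

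By (3), $|\theta-\theta'|\le C\|p-p'\|_{\mathcal G^*}$ for one light class $\mathcal G^*$. Run steps 2 and 3 of Algorithm 1 with this class. Symmetrization bounds the expected sampling error by twice the Rademacher complexity, and corruption adds at most $2\eta$. $\square$

On a fixed graph without hidden variables, Theorems 1 and 7 give a dichotomy for any family of dimensions and class sizes with $\kappa_v\ge1+N2^N$. If $K^*$ is bounded over the family, the error on uncorrupted data is uniformly $O(n^{-1/2})$. If $K^*$ is unbounded, the worst-case error over the family stays bounded away from zero at every sample size.
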